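\documentclass[11pt]{amsart}
\usepackage{amsfonts,amssymb,amsmath}

\newtheorem{theorem}{\bf Theorem}[section]
\newtheorem{remark}{\bf Remark}[section]
\newtheorem{lemma}{\bf Lemma}[section]
\numberwithin{equation}{section}
\newcommand{\cL}{\mathcal L}
\newcommand{\oD}{\overline D}
\newcommand{\Reg}{\operatorname{Reg}}

\title[The limits of near monotonicity]
{Risk-sensitive control in the orthant:\\ the limits of near monotonicity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We consider ergodic risk-sensitive control of a reflected diffusion in the orthant,
with bounded Lipschitz drift and cost, constant nondegenerate covariance and
reflection of Harrison--Reiman type. An optimal control, possibly randomized and
history dependent, exists without near monotonicity or recurrence. A stationary one
need not exist. For recurrent models with normal reflection, identity covariance and
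drift bounded by one, an integral test decides exactly how far the cost may fall
below the optimal value at infinity before stationary optimal controls can be lost.
For a uniformly stable tandem model in the quadrant, we construct costs for which no
stationary control is optimal and the price of not knowing the horizon $T$ is a
prescribed power of $T$.
\end{abstract}

\maketitle

\section{Introduction and Problem Description}

Gauttam, Suresh Kumar and Pal \cite[Theorem 3.2]{GKP} treat ergodic risk-sensitive
control in the orthant under two structural hypotheses. The running cost is near
monotone, that is, its lower limit at infinity exceeds the optimal value $\beta$, and
every stationary control is recurrent. Their argument has three conclusions: an
optimal control exists, it is stationary, and its expected exponential cost up to
time $T$ is $O(e^{\beta T})$. We examine each conclusion when near monotonicity is
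given up. Throughout, the drift and cost are bounded and Lipschitz, the covariance is
constant and nondegenerate, and the reflection is of Harrison--Reiman type.

\begin{itemize}
\item Existence needs neither hypothesis, if randomized and history dependent
controls are allowed (Theorem \ref{exist}).
\item Stationarity has a sharp limit. Take normal reflection, identity covariance and
drift bounded by one, and keep the recurrence hypothesis. Let the cost be at least
$\beta-\varepsilon(|x|)$ for large $|x|$, where $\varepsilon\ge0$ is Lipschitz and
tends to zero. Every such problem in dimension $d$ has an optimal stationary control
if and only if
\[
\int_1^\infty \varepsilon(s)\,s^{d-1}e^{2s}\,ds<\infty
\]
(Theorems \ref{conv} and \ref{div}). In particular, the strict inequality in near
monotonicity cannot be replaced by a weak one.
\item The bound $O(e^{\beta T})$ can fail for every control, even under a uniform
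geometric Lyapunov condition. For a fixed tandem model in the quadrant and any
$\kappa>0$, we give a cost whose finite horizon value is of order $e^{\beta T}$, while
every single control pays at least $T^{\kappa-o(1)}e^{\beta T}$ along a sequence of
horizons. The exponent $\kappa$ is exact, and no stationary control is optimal
(Theorem \ref{tandem}).
\end{itemize}

These results occupy Sections 2, 3 and 4. The rest of this section describes the
model, its relation to earlier work, and two standard lemmas.

\vspace{.1in}

Let $D=(0,\infty)^d$ and let $U$ be a compact metric space. The state is the
$\oD$-valued solution of the reflected stochastic differential equation (RSDE)
\begin{equation}\label{state}
dX_t=b(X_t,v_t)\,dt+\sigma\,dW_t+R\,d\xi_t,\qquad X_0=x\in\oD,\quad \xi_0=0 .
\end{equation}
Here $W$ is a standard Wiener process in $\mathbb R^d$. The $i$th coordinate of $\xi$
is continuous and nondecreasing, and it increases only when the $i$th coordinate of
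$X$ is zero. The running cost is $r:\oD\times U\to[0,\infty)$. We assume the following.

\smallskip\noindent
{\bf (A1)} The functions $b$ and $r$ are bounded, continuous, and Lipschitz in $x$
uniformly in $u$. The matrix $\sigma$ is constant and invertible.

\smallskip\noindent
{\bf (A2)} $R=I-Q$, where $Q$ has zero diagonal and $(|Q_{ij}|)$ has spectral radius
less than one.

\smallskip
Under (A2) the Skorokhod map, which sends a free path to the reflected path, is well
defined and Lipschitz in the supremum norm \cite{HR,DI}.

\subsection{Classes of controls}
An admissible control consists of a filtered probability space, a Wiener process $W$
for its filtration, and a progressively measurable $U$-valued process $v$. Equation
(\ref{state}) then has a unique solution, which is a function of $(W,v)$. Two
controls \emph{agree up to time $T$} if $(W,v)$ has the same law on $[0,T]$ under both.
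A control is Markov if $v_t=v(t,X_t)$ and stationary if $v_t=v(X_t)$, for a Borel map
$v$. By Girsanov's theorem every such map gives a weak solution that is unique in
law, and the solution is strong Markov in the stationary case. In our examples
$U=[0,1]$ and $b,r$ are affine in $u$, so relaxed controls are included.

\subsection{Ergodic cost criterion}
We absorb the positive risk parameter into $r$ and set
\[
S_T=\int_0^T r(X_t,v_t)\,dt,\qquad
\rho^v(x)=\limsup_{T\to\infty}\frac1T\ln E^v_x\big[e^{S_T}\big],\qquad
\beta=\inf_v\rho^v(x).
\]
The infimum is over admissible controls, and a control that attains it is optimal.
Theorem \ref{exist} shows that $\beta$ does not depend on $x$. Let
\[
\cL f(x,u)=b(x,u)\cdot\nabla f(x)+\tfrac12\,{\rm trace}\big(\sigma\sigma^\top\nabla^2f(x)\big).
\]
The Hamilton--Jacobi--Bellman (HJB) equation is
\begin{equation}\label{hjb}
\min_{u\in U}\big[\cL\psi(x,u)+r(x,u)\psi(x)\big]=\rho\,\psi(x)\quad\text{in }D .
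\end{equation}
With $R^i$ the $i$th column of $R$, its boundary condition is
\begin{equation}\label{bc}
R^i\cdot\nabla\psi=0\quad\text{on }\oD\cap\{x_i=0\},\quad i=1,\dots,d .
\end{equation}

\begin{remark}\rm
The earlier existence theorems known to us for diffusions in unbounded domains all
impose a structural hypothesis. Near monotonicity is used in
\cite{BBS,AB,ABBS,GKP}. A Lyapunov condition that dominates the cost is used in
\cite{ABS} and, in the orthant, in \cite{Pradhan}. Anugu and Pang \cite{AP} combine
the two. See \cite{BB} for a survey. The principal eigenvalue can be strictly smaller
than the risk-sensitive cost of a diffusion \cite[Example 3.1]{ABS}, and both of our
examples exploit such a gap. For denumerable chains, Fisher and Ross \cite{FR} gave a
risk-neutral example with no optimal stationary policy, and Cavazos-Cadena \cite{CC}
gave a risk-sensitive example in which the optimality inequality is strict. In our
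examples the HJB equation does have a positive solution with $\rho=\beta$.
\end{remark}

\begin{remark}\rm
In \cite{GKP} the matrix $\sigma$ may depend on the state, and the reflection follows
one smooth vector field on all of $\partial D$. We take $\sigma$ constant and use one
direction on each face, as is usual for queueing networks. The two settings overlap
when $d=1$. In that case the example of Theorem \ref{div} meets every hypothesis of
\cite[Theorem 3.2]{GKP}, except that near monotonicity holds with equality.
\end{remark}

\subsection{Properties of controlled RSDEs}

\begin{lemma}\label{basic}
Assume (A1) and (A2). Let $X$ solve (\ref{state}) with $b(X_t,v_t)$ replaced by any
progressively measurable process bounded by $\bar b$. Let $P^\circ_x$ be the law of
$X$ when the drift is zero. The following hold, with constants that depend on the
drift only through $\bar b$.
\begin{itemize}
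\item[(i)] $E\exp\big(p\sup_{t\le T}|X_t|\big)\le e^{C_p(1+|x|+T)}$ for every $p>0$.
\item[(ii)] $P^\circ_x(A)^2\le e^{CT}P(X\in A)$ for every Borel set $A$ of paths on $[0,T]$.
\item[(iii)] $X$ spends no time in a given Lebesgue null set. If $f\ge0$ is bounded,
Borel and not a.e.\ zero, and $K$ is compact, then
$E\int_0^1f(X_t)\,dt\ge c_{f,K}>0$ for all $x\in K$.
\end{itemize}
\end{lemma}

\begin{proof}
Part (i) follows from the Lipschitz property of the Skorokhod map. Part (ii) follows
from Girsanov's theorem and the Cauchy--Schwarz inequality. By equivalence of the
laws and (ii), it suffices to prove (iii) for zero drift. The occupation time formula
for each coordinate shows that $X$ spends no time on $\partial D$, and inside $D$ it
moves as $\sigma W$. This gives the first assertion. For the second, take a closed
ball in $D$ on which $f$ is not a.e.\ zero. With probability bounded below for
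$x\in K$, the free path closely follows the segment from $x$ to the centre of the
ball during $[0,\frac12]$, and then so does $X$. Finally, $\sigma W$ killed on leaving
the ball has a positive continuous transition density.
\end{proof}

The next lemma is the usual ground state transformation; see, for example, \cite{ABS}.

\begin{lemma}\label{twist}
Assume (A1) and (A2). Let $\phi\in C^2(\oD)$ have bounded gradient and satisfy
(\ref{bc}). For $\beta_0\in\mathbb R$ put
$g=\cL\phi+\frac12|\sigma^\top\nabla\phi|^2+r-\beta_0$. Then for every admissible $v$,
\begin{equation}\label{gs}
E^v_x\big[e^{S_T-\beta_0T}\big]
=e^{\phi(x)}\,\tilde E^v_x\Big[e^{\int_0^Tg(X_t,v_t)\,dt-\phi(X_T)}\Big],
\end{equation}
where under $\tilde P^v_x$ the state has drift $b+\sigma\sigma^\top\nabla\phi$. If
$\min_ug(\cdot,u)=0$, then $(\rho,\psi)=(\beta_0,e^\phi)$ solves (\ref{hjb})--(\ref{bc}).
\end{lemma}

\begin{proof}
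By It\^o's formula and (\ref{bc}), the stochastic exponential of
$\int\nabla\phi(X)\cdot\sigma\,dW$ at time $T$ equals
$\exp\big(\phi(X_T)-\phi(x)+S_T-\beta_0T-\int_0^Tg\,dt\big)$. Take it as the density of
$\tilde P^v_x$ up to time $T$. The last assertion follows from
$\cL e^\phi+(r-\beta_0)e^\phi=ge^\phi$.
\end{proof}

\subsection{Notation}
We write $\bar r=\sup r$. The letter $C$ denotes a finite constant that may change
from line to line. It may depend on the data and the initial point, but not on the
control or on time. We call the process under $\tilde P^v_x$ the twisted process and
denote its generator by $\tilde\cL$.

\section{Existence of an Optimal Control without Structural Conditions}

We run better and better controls one after another. The difficulty is that at a
switching time $T$ the cost may be carried by states at distance of order $T$, where
the next control may perform badly. A compactness argument provides controls and
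times for which the old and the new control carry their cost in nearly the same
places. These places are recorded by the measures
\[
\mu^v_t(A)=E^v_x\big[e^{S_t};\ X_t/t\in A\big],\qquad A\subset\oD .
\]
Since $r\ge0$, we have $\mu^v_t(A)\ge P^v_x(X_t/t\in A)$. The switch itself uses
coupling by change of measure, a method due to Arnaudon, Thalmaier and Wang \cite{ATW}.

\begin{lemma}\label{splice}
Assume (A1) and (A2). Let $v,v'$ be admissible controls with initial points $x,x'$,
and let $T\ge1$. Let $C_1,\dots,C_J$, $J\ge0$, be disjoint Borel subsets of $\oD$ of
diameter at most $h$ with $\mu^{v'}_T(C_j)>0$. Let $C_0$ be the complement of their
union, and put
\[
\Lambda=\mu^v_T(C_0)+\sum_{j=1}^J\frac{\mu^v_T(C_j)}{\mu^{v'}_T(C_j)} .
\]
There is an admissible control $v''$ with initial point $x$ that agrees with $v$ up to
time $T$ and has the following properties.
\begin{itemize}
\item[(a)] For every $\epsilon\in(0,1)$ and $t\ge T$,
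\[
\mu^{v''}_t(\oD)\le e^{\epsilon\bar rt}\big(\Lambda\,\mu^{v'}_t(\oD)\big)^{1-\epsilon}
\Big(e^{p(1+hT)}+e^{LT}\mu^v_T(C_0)^{1/2}\Big)^{\epsilon},
\]
where $p,L\ge1$ depend only on $\epsilon,x,x'$ and the data.
\item[(b)] For every Borel set $A$ and every sequence $t_i\to\infty$,
\[
\limsup_i\frac1{t_i}\ln\mu^{v''}_{t_i}(A)\le\limsup_i\frac1{t_i}\ln\mu^{v'}_{t_i}(A).
\]
\end{itemize}
\end{lemma}

\begin{proof}
Objects belonging to $v'$ carry a prime. Put $C'_0=\oD$ and $C'_j=C_j$ for $j\ge1$. On
the product of the two probability spaces define $\bar P$ by
\begin{equation}\label{density}
\frac{d\bar P}{d(P\otimes P')}
=\sum_{j=0}^J I_{\{X_T/T\in C_j\}}\,
\frac{e^{S'_T}\,I_{\{X'_T/T\in C'_j\}}}{\mu^{v'}_T(C'_j)} .
\end{equation}
This is a probability measure with first marginal $P$. Use the filtration equal to
$\mathcal F_t$ for $t<T$ and to $\mathcal F_T\otimes\mathcal F'_t$ for $t\ge T$. Thus at
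time $T$ the controller samples a fictitious past for $v'$. Since (\ref{density}) is
known at time $T$, the process $\bar W_t=W_{t\wedge T}+W'_{t\vee T}-W'_T$ is a Wiener
process for this filtration under $\bar P$.

We now steer the state onto $X'$. Put $\ell=1+|X_T-X'_T|$. Let $Y=X$ on $[0,T]$, and on
$[T,T+\ell)$ let $Y$ solve the reflected equation
\[
dY_t=b(X'_t,v'_t)\,dt-\frac{Y_t-X'_t}{T+\ell-t}\,dt+\sigma\,d\bar W_t+R\,d\xi^Y_t .
\]
It has a unique adapted solution, by pathwise Picard iteration. The process
$y(t)=R^{-1}(Y_t-X'_t)/(T+\ell-t)$ satisfies
\[
dy=\frac{d\xi^Y-d\xi'}{T+\ell-t}.
\]
By (A2) there are $a_i>0$ and $\lambda\in(0,1)$ with
$\sum_j|Q_{ij}|a_j\le\lambda a_i$ for all $i$. Let $\|y\|=\max_i|y_i|/a_i$. If
$y_i>\lambda a_i\|y\|$, then $(Ry)_i>0$. In that case the $i$th coordinate of $Y$ is
positive, so $y_i$ is locally nonincreasing. In the same way, $y_i$ is locally
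nondecreasing if $y_i<-\lambda a_i\|y\|$. Hence
\[
\|y(t)\|\le\max\Big\{\|y(T)\|,\ \lambda\sup_{T\le s\le t}\|y(s)\|\Big\},
\]
which gives $\|y(t)\|\le\|y(T)\|$. As $|Ry(T)|\le1$, the added drift $-Ry$ is bounded
by a constant depending only on $R$, and $Y_t-X'_t\to0$ as $t\uparrow T+\ell$. Set
$Y=X'$ from time $T+\ell$ on.

Let $v''=v$ before $T$ and $v''=v'$ from $T$ on. Define
\[
\vartheta_t=\sigma^{-1}\big(b(X'_t,v'_t)-b(Y_t,v'_t)-Ry(t)\big)I_{\{T\le t<T+\ell\}},
\]
and let $Z$ be the terminal value of the stochastic exponential of
$-\int\vartheta\cdot d\bar W$. The process $\vartheta$ is bounded in terms of the data,
and $\ell$ is known at time $T$. So $Z$ has conditional mean one at time $T$, and there
is $p\ge1$, depending only on $\epsilon$ and the data, such that
\begin{equation}\label{Zmom}
\bar E\big[(Ze^{\bar r\ell})^{1/\epsilon}\big]\le\bar E\big[e^{p\ell}\big].
\end{equation}
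Under $P''=Z\bar P$ the process $W''=\bar W+\int\vartheta\,dt$ is a Wiener process, and
$Y$ solves (\ref{state}) for $(W'',v'')$. This is the required control, and it agrees
with $v$ up to time $T$.

For $t\ge T$ put $F=e^{S_T+S'_t-S'_T}$. Then $e^{S''_t}\le e^{\bar r\ell}F$ and
$F\le e^{\bar rt}$. By (\ref{density}) and $\mu^{v'}_T(\oD)\ge1$,
\[
\bar E\big[F;\ X'_t/t\in A\big]\le\Lambda\,\mu^{v'}_t(A).
\]
Write $F\le e^{\epsilon\bar rt}F^{1-\epsilon}$. H\"older's inequality and (\ref{Zmom}) give
\begin{equation}\label{holder}
E''\big[e^{S''_t};\ X'_t/t\in A\big]\le
e^{\epsilon\bar rt}\big(\Lambda\,\mu^{v'}_t(A)\big)^{1-\epsilon}
\big(\bar E[e^{p\ell}]\big)^{\epsilon}.
\end{equation}
Off the event $\{X_T/T\in C_0\}$ we have $\ell\le1+hT$, $\bar P$-a.s. On that event the
density (\ref{density}) is at most $e^{\bar rT}$. The Cauchy--Schwarz inequality and
Lemma \ref{basic}(i) therefore yield
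\[
\bar E\big[e^{p\ell}\big]\le e^{p(1+hT)}+e^{LT}\mu^v_T(C_0)^{1/2}.
\]
Taking $A=\oD$ in (\ref{holder}) proves (a).

The same estimate shows that all exponential moments of $\ell$ are finite, under
$\bar P$ and hence under $P''$. So $e^{\bar rt}P''(\ell>t-T)$ decays faster than any
exponential in $t$. Since $Y_t=X'_t$ when $\ell\le t-T$, the quantity $\mu^{v''}_t(A)$ is
at most this term plus the left side of (\ref{holder}). Let $t=t_i\to\infty$ and then
$\epsilon\downarrow0$ to obtain (b).
\end{proof}

\begin{theorem}\label{exist}
Assume (A1) and (A2). Then $\beta$ does not depend on the initial point, and for every
$x\in\oD$ there is an admissible control $v^*$ with $\rho^{v^*}(x)=\beta$.
\end{theorem}

\begin{proof}
Lemma \ref{splice}(b) with $J=0$ and $A=\oD$ gives $\rho^{v''}(x)\le\rho^{v'}(x')$. This
proves the first assertion.

Fix $x$ and choose controls $v_n$ with $\rho^{v_n}(x)\to\beta$. Let $\mathcal C$ be the
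countable family of half-open dyadic cubes in $\oD$. By a diagonal argument there are
times $t_i\uparrow\infty$ such that
\[
f_n(A)=\lim_{i\to\infty}\frac1{t_i}\ln\mu^{v_n}_{t_i}(A)\in[-\infty,\bar r]
\]
exists for all $n$ and all $A\in\mathcal C$. After passing to a subsequence in $n$, we
may also assume that $f_n(A)\to f(A)\in[-\infty,\bar r]$ for all $A\in\mathcal C$. Say
that a control $v$ has \emph{type $n$} if
\[
\limsup_i\frac1{t_i}\ln\mu^v_{t_i}(A)\le f_n(A)\quad\text{for all }A\in\mathcal C .
\]

\emph{Claim.} For each $\epsilon\in(0,1)$ there is $n(\epsilon)$ with the following
property. Let $n,m\ge n(\epsilon)$ and let $v$ have type $n$. Then for every
sufficiently large $T\in\{t_i\}$ there is a control $v''$ of type $m$ that agrees with
$v$ up to time $T$ and satisfies
\begin{equation}\label{nobump}
\frac1t\ln E^{v''}_x\big[e^{S_t}\big]\le\beta+(\bar r+6)\epsilon\quad\text{for all }t\ge T .
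\end{equation}

To prove the claim, take $p,L$ from Lemma \ref{splice} with $x'=x$. By Lemma
\ref{basic}(i) there is an integer $M$ such that
$\mu^v_T(\oD\setminus[0,M)^d)\le e^{-(2L+1)T}$ for all $v$ and all $T\ge1$. Partition
$[0,M)^d$ into finitely many dyadic cubes of diameter $h\le1/p$. Let $C_1,\dots,C_J$ be
those on which $f>-\infty$. Choose $n(\epsilon)$ so that for $n\ge n(\epsilon)$ we have
$\rho^{v_n}(x)<\beta+\epsilon$, $|f_n(C_j)-f(C_j)|<\epsilon$ for $1\le j\le J$, and
$f_n<-2L-1$ on the other cubes of the partition.

Let $v$ have type $n$ and put $v'=v_m$. For all large $T\in\{t_i\}$ we have
$\mu^{v'}_T(C_j)>0$ for $1\le j\le J$, and
\[
\mu^v_T(C_0)\le e^{-2LT},\qquad \Lambda\le e^{3\epsilon T},\qquad e^{p(1+hT)}+1\le e^{2T}.
\]
For large $T$ we also have $\mu^{v'}_t(\oD)\le e^{(\beta+\epsilon)t}$ for all $t\ge T$.
Lemma \ref{splice}(a) now gives (\ref{nobump}), and Lemma \ref{splice}(b) shows that
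$v''$ has type $m$. The claim is proved.

Put $\epsilon_k=2^{-k}$, $n_k=\max_{j\le k}n(\epsilon_j)$, $T_0=0$ and $v^1=v_{n_1}$. Given
$v^k$ of type $n_k$, the claim provides $T_k>T_{k-1}+1$ and a control $v^{k+1}$ of type
$n_{k+1}$. This control agrees with $v^k$ up to time $T_k$ and satisfies (\ref{nobump})
with $\epsilon_k$ and $T_k$.

Regard a control path on a bounded interval as a point of the Polish space of
measurable $U$-valued maps, with convergence in measure. The laws of $(W,v)$ on
$[0,T_k]$ under $v^k$ are consistent, so Kolmogorov's theorem gives a law on
$[0,\infty)$ that extends them all. Under it the increments of $W$ are independent of
the past of $(W,v)$, because this holds on each $[0,T_k]$. We obtain an admissible
control $v^*$ that agrees with $v^k$ up to time $T_k$ for every $k$. For
$T_k\le t\le T_{k+1}$ it satisfies
$t^{-1}\ln E^{v^*}_x[e^{S_t}]\le\beta+(\bar r+6)\epsilon_k$. Hence $\rho^{v^*}(x)=\beta$.
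\end{proof}

\begin{remark}\rm
The control $v^*$ uses external randomization and depends on the initial point. We do
not claim that it can always be taken Markov.
\end{remark}

\section{The Sharp Form of the Near Monotone Condition}

In this section
\begin{equation}\label{normal}
\sigma=R=I\qquad\text{and}\qquad|b|\le1 .
\end{equation}
The structural hypotheses of \cite{GKP} are as follows.

\smallskip\noindent
{\bf (A3)} $\liminf_{|x|\to\infty}\min_ur(x,u)>\beta$.

\smallskip\noindent
{\bf (A4)} Under every stationary control and from every initial point, $X$ hits each
nonempty open subset of $\oD$ almost surely.

\smallskip
Fix a Lipschitz function $\varepsilon:[0,\infty)\to[0,1]$ that tends to zero at infinity.
We replace (A3) by a weaker condition.

\smallskip\noindent
{\bf (A3$_\varepsilon$)} $\min_ur(x,u)\ge\beta-\varepsilon(|x|)$ for all large $|x|$.

\smallskip\noindent
We shall use the functions
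\[
M(s)=s^{d-1}e^{2s},\qquad k(s)=\frac{M'(s)}{2M(s)}=1+\frac{d-1}{2s}.
\]
Radial functions satisfy (\ref{bc}) away from the origin, since $R=I$. The sufficiency
half of the test adds one estimate to the arguments of \cite{AB} and
\cite[Theorem 3.2]{GKP}.

\begin{theorem}\label{conv}
Assume (A1), (\ref{normal}), (A3$_\varepsilon$) and (A4), and suppose that
$\int_1^\infty\varepsilon M\,ds<\infty$. Then (\ref{hjb})--(\ref{bc}) with $\rho=\beta$
has a solution $\psi\in W^{2,p}_{loc}(\oD)$, $p<\infty$, with $\inf\psi>0$. Every
measurable minimizing selector for $\psi$ is an optimal stationary control.
\end{theorem}

\begin{proof}
Extend the data to $\mathbb R^d$ by reflection in the coordinate hyperplanes. Thus $r$
is even in each variable, and $b_i$ is odd in $x_i$ and even in the others. The
extended coefficients are bounded and measurable. By \cite[Theorems 1.1 and 1.2]{QS},
equation (\ref{hjb}) in the ball $B_n=\{|x|<n\}$ has a principal eigenpair
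$(\rho_n,\psi_n)$. The function $\psi_n\in W^{2,p}_{loc}(B_n)\cap C(\overline B_n)$ is
positive in $B_n$, vanishes on $\partial B_n$, and is unique once $\psi_n(0)=1$. The
eigenvalues $\rho_n$ are nondecreasing in $n$.

By uniqueness $\psi_n$ is even in each variable, so it satisfies (\ref{bc}). The
It\^o--Krylov formula applies to such functions of $X$ with no boundary term. Indeed,
after a Girsanov transformation $X$ is the coordinatewise absolute value of a Brownian
motion. Stopping at the exit from $B_n$, we get
$\psi_n(x)\le\|\psi_n\|_\infty E^v_x[e^{S_T-\rho_nT}]$ for all $v$ and $T$. Hence
$\rho_n\le\beta$. By Harnack's inequality and interior $W^{2,p}$ estimates, a
subsequence converges to a positive solution $\psi$ of (\ref{hjb})--(\ref{bc}) with
$\rho=\lim\rho_n\le\beta$.

Let $v$ be a minimizing selector for $\psi$. Under $v$ the process
$e^{S_t-\rho t}\psi(X_t)$ is a positive supermartingale. Choose $s_0\ge1$ so that the
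inequality in (A3$_\varepsilon$) holds outside $K=\oD\cap\{|x|\le s_0\}$. The hitting
time $\tau$ of $K$ is finite by (A4). Optional stopping and Jensen's inequality give
\begin{equation}\label{jensen}
\psi(x)\ge\big(\min_K\psi\big)\exp\Big(-E^v_x\int_0^\tau\varepsilon(|X_t|)\,dt\Big).
\end{equation}
Define $F$ on $[s_0,\infty)$ by $F(s_0)=0$ and
$F'(s)=2M(s)^{-1}\int_s^\infty\varepsilon M$. It is nonnegative, nondecreasing and
bounded. Since $|b|\le1$,
\[
\cL\big[F(|x|)\big]\le\tfrac12F''+kF'=\frac{(MF')'}{2M}=-\varepsilon
\quad\text{outside }K .
\]
So the expectation in (\ref{jensen}) is at most $\sup F$, and $\inf\psi>0$. The
supermartingale property now gives $E^v_x[e^{S_T-\rho T}]\le\psi(x)/\inf\psi$.
Therefore $\beta\le\rho^v(x)\le\rho\le\beta$.
\end{proof}

For the converse we prescribe an eigenfunction and read off the cost from the HJB
equation. The selector will push the state across long and expensive shells. It pays
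to stop pushing beyond some shell, but a later shell always does better.

\begin{theorem}\label{div}
Let $d\ge1$ and suppose that $\int_1^\infty\varepsilon M\,ds=\infty$. There is a problem
with $U=[0,1]$ and $b,r$ affine in $u$ that satisfies (A1), (\ref{normal}),
(A3$_\varepsilon$) and (A4), and has the following properties.
\begin{itemize}
\item[(i)] $\min_ur(x,u)\to\beta$ as $|x|\to\infty$.
\item[(ii)] Equations (\ref{hjb})--(\ref{bc}) have a positive $C^2$ solution with $\rho=\beta$.
\item[(iii)] $\rho^v(x)>\beta$ for every stationary control $v$ and every $x\in\oD$.
\end{itemize}
\end{theorem}

\begin{proof}
\emph{The shells.} We define intervals $[p_n,q_n]$ inductively, starting from $p_1=1$.
Given $p_n$, put $a_n=p_n+2n$ and $c_n=6na_n+1$, and let
\[
\omega(s)=\begin{cases}
(s-p_n)/n,& p_n\le s\le a_n,\\
2,& a_n\le s\le c_n-1,\\
2(c_n-s),& c_n-1\le s\le c_n,\\
-\varepsilon(s)\min\{1,\ s-c_n,\ q_n-s\},& c_n\le s\le q_n .
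\end{cases}
\]
Here $q_n>c_n$ is chosen so that $\int_{p_n}^{q_n}\omega M\,ds=0$. Such a choice exists
by continuity and the divergence of $\int\varepsilon M$. Set $\omega=0$ outside these
intervals. Let
\[
\chi(s)=\Big(1-{\rm dist}\big(s,\textstyle\bigcup_n[p_n,q_n]\big)\Big)^+,\qquad
H(s)=\int_1^st^{1-d}\,e^{2\int_1^t(1-2\chi)}\,dt .
\]
We take $p_{n+1}>q_n+2$ so large that $H(p_{n+1}-1)\ge n$. This is possible because
$\chi=0$ on $[q_n+1,p_{n+1}-1]$.

\emph{The drift.} Put
\[
b(x,u)=\big((1+u)\chi(|x|)-1\big)\frac{x}{\max\{|x|,1\}} .
\]
Then $b$ is Lipschitz and $|b|\le1$. For $|x|\ge1$ its radial component is at most
$2\chi-1$, so $\cL[H(|x|)]\le0$ there for all $u$. Since $H(s)\to\infty$, the process
returns to the unit ball almost surely. Lemma \ref{basic}(iii) and the strong Markov
property then give (A4).

\emph{The cost.} Let $y=0$ on $[0,1]$, and put
\[
y(s)=\frac1{M(s)}\int_1^s\omega M\quad(s\ge1),\qquad z=\frac{2y}{1+y}.
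\]
Then $y'+2ky=\omega$, and $y$ vanishes outside the intervals $[p_n,q_n]$. We have
$y\ge0$ by the sign pattern of $\omega$, and $y\le1$ because $\omega M\le M'$. Hence
$0\le z\le1$, and $z'$ is bounded and Lipschitz. On $[p_n,c_n]$ we have $y'(p_n)=0$ and,
almost everywhere,
\[
y''+2ky'=\omega'-2k'y\le\frac1n+\frac{d-1}{p_n^2}.
\]
As $k\ge1$, the derivative $y'$ is at most half of the right side on that interval.
Outside these intervals $y'=\omega-2ky\le0$. Therefore $(z')^+(s)\to0$ as $s\to\infty$.
Define
\begin{align*}
r_1&=1+\tfrac12z'+kz-\tfrac12z^2=1+\frac{\omega+2(k-1)y^2}{(1+y)^2},\\
r_0&=\min\big\{r_1,\ 1+\tfrac12(z')^++(k-1)z\big\},
\end{align*}
and $r(x,u)=u\,r_1(|x|)+(1-u)\,r_0(|x|)$. These functions are bounded and Lipschitz.
They satisfy
\begin{equation}\label{r01}
1-\varepsilon\le r_0\le r_1\le r_0+z-\tfrac12z^2,\qquad \lim_{s\to\infty}r_0(s)=1,
\end{equation}
and $r_1\ge\frac32$ on $[a_n,6na_n]$.

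\emph{The value.} Apply Lemma \ref{twist} with $\beta_0=1$ and
$\phi(x)=-\int_0^{|x|}z\,ds$. The radial component of $b$ equals $u$ wherever $z\ne0$. So
\begin{equation}\label{gdiv}
g(x,u)=(1-u)(z-r_1+r_0)\ge\tfrac12(1-u)z^2,
\end{equation}
and $(1,e^\phi)$ solves (\ref{hjb})--(\ref{bc}). Since $g\ge0$ and $\phi\le0$, formula
(\ref{gs}) gives $\beta\ge1$.

For the reverse inequality take $v_n(x)=I_{\{|x|\le q_n\}}$ and
$\phi_n(x)=-\int_0^{|x|\wedge q_n}z\,ds$. The function $\phi_n$ is bounded, and it is
$C^2$ because $z(q_n)=z'(q_n)=0$. Under $v_n$, the function $g$ associated with $\phi_n$
equals $0$ for $|x|\le q_n$ and $r_0-1$ for $|x|>q_n$. By (\ref{gs}),
\[
\rho^{v_n}(x)\le1+\sup_{s>q_n}(r_0(s)-1)^+\longrightarrow1 .
\]
Thus $\beta=1$. This proves (ii), and (\ref{r01}) gives (i) and (A3$_\varepsilon$).

\emph{Stationary controls.} Fix $x$ and a stationary control $v$, and put
$G=g(\cdot,v(\cdot))\ge0$, with $g$ as in (\ref{gdiv}).

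Suppose first that $G$ is not a.e.\ zero. We show that recurrence of the twisted process
forces a strictly larger growth rate; compare \cite[Theorem 1.5]{AB}. Let $K$ be the
set of points of $\oD$ of norm at most $1+|x|$, and let
$\tau=\inf\{t\ge1:X_t\in K\}$. Twisting adds the radial drift $-z\le0$, so $H(|X|)$ is
still a local supermartingale outside the unit ball. Uniformly over starting points in
$K$, the twisted process is therefore unlikely to leave a large ball before $\tau$. Its
exit time from that ball is uniformly tight by Lemma \ref{basic}(iii). Hence
$\sup_{x'\in K}\tilde P^v_{x'}(\tau>t)\to0$ as $t\to\infty$. The same lemma gives $c>0$
with $\tilde E^v_{x'}\int_0^1G(X_t)\,dt\ge2c$ for $x'\in K$. So, for some $t_0$ and all
$x'\in K$,
\[
\tilde E^v_{x'}\Big[e^{\int_0^\tau G(X_t)dt};\ \tau\le t_0\Big]
\ge1+2c-(1+\|G\|_\infty)\,\tilde P^v_{x'}(\tau>t_0)\ge1+c .
\]
The strong Markov property and $G\ge0$ yield
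$\tilde E^v_x\exp\int_0^{jt_0}G(X_t)\,dt\ge(1+c)^j$ for all $j$. By (\ref{gs}) and
$\phi\le0$, we conclude that $\rho^v(x)\ge1+t_0^{-1}\ln(1+c)>1$.

Suppose next that $G=0$ a.e. By (\ref{gdiv}), $v=1$ a.e.\ on each shell with radii $a_n$
and $6na_n$. With zero drift, $|X|$ is the norm of a Brownian motion. Lemma
\ref{basic}(ii) therefore gives
\[
P^v_x\big(2a_n\le|X_{a_n}|\le3a_n\big)\ge e^{-Ca_n}.
\]
In the shell we have $d|X|=k(|X|)\,dt+dB$ for a scalar Brownian motion $B$, and
$1\le k\le2$ if $n$ is large. By Doob's inequality, with conditional probability at
least $1-n/a_n\ge\frac12$ we have $|B_t-B_{a_n}|<a_n$ throughout $[a_n,(n+1)a_n]$. On this
event $X$ stays in the shell during that interval, and the cost rate is at least
$\frac32$. Hence
\[
\ln E^v_x\big[e^{S_{(n+1)a_n}}\big]\ge\tfrac32na_n-Ca_n-\ln2,
\]
and $\rho^v(x)\ge\frac32$. This proves (iii).
\end{proof}

\begin{remark}\rm
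Under (\ref{normal}) and (A4), a deficit $\varepsilon(s)=e^{-\lambda s}$ is thus always
harmless exactly when $\lambda>2$. If $|b|\le\bar b$, Brownian scaling replaces $e^{2s}$
by $e^{2\bar bs}$ in the test.
\end{remark}

\section{A Lower Bound for a Uniformly Stable Tandem Model}

The example of Theorem \ref{div} uses long stretches of outward drift. With oblique
reflection, drifts that are constant and stable are enough. In this section $d=2$,
$U=[0,1]$, and
\begin{equation}\label{model}
\sigma=I,\qquad R=\begin{pmatrix}1&0\\-1&1\end{pmatrix},\qquad
b(u)=(-1-\delta u,\ \delta),\qquad\delta=\tfrac14 .
\end{equation}
This is a Brownian model of two queues in series, in which the control reduces the
input to the first queue. For a fixed initial point $x$, define the regret
\[
\Reg^v(T)=\ln E^v_x\big[e^{S_T}\big]-\beta T .
\]
In the setting of Theorem \ref{conv}, the regret of the optimal selector is bounded above.

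\begin{theorem}\label{tandem}
For the model (\ref{model}) there is a smooth function $V\ge1$, tending to infinity and
satisfying (\ref{bc}), such that $\max_u\cL V\le C-V/16$. For every $\kappa>0$ there is
a cost $r$, smooth, affine in $u$ and satisfying (A1), such that the following hold for
every initial point.
\begin{itemize}
\item[(i)] Equations (\ref{hjb})--(\ref{bc}) have a positive smooth solution with
$\rho=\beta$. The infimum of $\rho^v(x)$ over stationary controls is $\beta$, and it is
not attained.
\item[(ii)] $\displaystyle\sup_{T>0}\big|\inf_v\Reg^v(T)\big|<\infty$.
\item[(iii)] $\displaystyle\inf_v\ \limsup_{T\to\infty}\frac{\Reg^v(T)}{\ln T}=\kappa$.
\end{itemize}
In (ii) and (iii) the infimum may be taken over all admissible controls or over Markov
controls.
\end{theorem}

We first construct the cost and prove two lemmas. Let $e_1,e_2$ be the coordinate
vectors. For $x\ne0$ put $n=x/|x|$ and $w(x)=x_1+|x|$. Then
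\[
\nabla w=e_1+n,\qquad\tfrac12|\nabla w|^2=1+n_1,\qquad\Delta w=1/|x|,
\]
and $w$ satisfies (\ref{bc}) away from the origin. Fix a smooth nondecreasing function
$\zeta$ that equals $0$ on $(-\infty,1]$ and $1$ on $[2,\infty)$. Put
$G(s)=\int_{-\infty}^s\zeta$, so that $s-2\le G(s)\le s^+$. Define
\[
\eta=\frac{\delta}{1+\kappa},\qquad\phi(x)=(1+\delta-\eta)\,G(x_1)-\delta\,G(w(x)).
\]
The function $\phi$ vanishes near the origin and satisfies (\ref{bc}). All its derivatives
of positive order are bounded. Let
\[
r(x,u)=\beta_0-\tfrac12\Delta\phi-\tfrac12|\nabla\phi|^2-b(0)\cdot\nabla\phi
+\delta\big(1-\tfrac\eta2\big)u,
\]
with $\beta_0$ so large that $r\ge0$. We shall see that $\beta=\beta_0$. Until then,
$\Reg^v$ is understood with $\beta_0$ in place of $\beta$.

The twisted drift is $m(x)-\delta ue_1$, where $m=b(0)+\nabla\phi$. On $\{w\ge2\}$,
\begin{equation}\label{m}
m=-a(x)e_1+\delta(e_2-n),\qquad a(x)=1+\delta-(1+\delta-\eta)\zeta(x_1)\ge\eta,
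\end{equation}
and $a(x)=\eta$ when $x_1\ge2$. Since $\delta>\eta$, it follows that
\begin{equation}\label{msign}
m_1\le-\eta(1+n_1)\quad\text{and}\quad m\cdot n\le0\qquad\text{on }\{w\ge2\}.
\end{equation}
If $w<2$, then $x_1<1$ and $m_1\le-1$. So $m_1\le-\eta$ everywhere, and the function $g$
of Lemma \ref{twist} is
\begin{equation}\label{gtan}
g(x,u)=\delta u\big(-m_1(x)-\tfrac\eta2\big)\ge\tfrac12\delta\eta\,u .
\end{equation}
In particular $(\beta_0,e^\phi)$ solves (\ref{hjb})--(\ref{bc}), and its only minimizing
selector is $u\equiv0$.

\begin{lemma}\label{upper}
Let $\eta/2\le\lambda<\eta$. There are stationary controls $v_N$, $N\ge2$, and constants
$c,C>0$ with the following property. If $N(\cdot)\ge2$ is a $C^1$ function on $[0,T]$
with $N'\ge-c/\delta$, then the Markov control $v_t=v_{N(t)}(X_t)$ satisfies
\begin{equation}\label{up}
\Reg^v(T)\le C+(\delta-\lambda)N(T)+C\int_0^Te^{-\lambda N(t)}\,dt .
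\end{equation}
Moreover, $\tilde E^v_x|X_t|\le C$ for all admissible $v$ and all $t$.
\end{lemma}

\begin{proof}
Let $\Xi=e^{F(w)}$ with $F$ smooth and $p=F'(w)\ge0$. By (\ref{msign}) we have
$m\cdot\nabla w\le m_1$ on $\{w\ge2\}$. Using (\ref{gtan}), we find on this set that
\begin{equation}\label{key}
\frac{(\tilde\cL+g)\Xi}{\Xi}\le(1+n_1)F''+\frac{p}{2|x|}
+(p-\delta u)\big(m_1+p(1+n_1)\big)-\tfrac12\delta\eta\,u .
\end{equation}
Put $c=\lambda(\eta-\lambda)/4$. The sum of the last two terms is at most $-4c$ in each of
two cases. The first is $p=\lambda$ and $u=0$, by (\ref{msign}). The second is
$\lambda\le p\le\delta$ and $u=p/\delta$, since the sum is then $-p\eta/2$. Accordingly, set
\[
F_N(s)=\lambda G(s)+(\delta-\lambda)L\,G\Big(\frac{s-N}{L}\Big),\qquad
v_N=\frac{F_N'(w)}{\delta}\,I_{\{w\ge N\}},
\]
and $\Xi_N=e^{F_N(w)}$. Choose $L$ so large that $F_N''\le c/2$ on $[2,\infty)$. The
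function $\Xi_N$ is smooth and satisfies (\ref{bc}). Under $v_N$, the right side of
(\ref{key}) is at most $-2c$ outside a compact set that does not depend on $N$. On that
set $\Xi_N$ and its first two derivatives are bounded uniformly in $N$. Hence
\begin{equation}\label{lyap}
(\tilde\cL+g)\Xi_N\le C-2c\,\Xi_N\quad\text{on }\oD\text{ under }v_N .
\end{equation}
From the definitions, $G(s)\ge s-2$ and $-\phi\le\delta w$, we also have
\[
g(\cdot,v_N)\le Ce^{-\lambda N}\Xi_N,\qquad
e^{-\phi}\le Ce^{(\delta-\lambda)N}\Xi_N,\qquad
-\delta\,\Xi_N\le\partial_N\Xi_N\le0 .
\]

For the control $v_t=v_{N(t)}(X_t)$ put
\[
A(t)=\tilde E^v_x\big[e^{\int_0^tg\,ds}\big],\qquad
B(t)=\tilde E^v_x\big[e^{\int_0^tg\,ds}\,\Xi_{N(t)}(X_t)\big].
\]
It\^o's formula, with Lemma \ref{basic}(i) for integrability, gives
\[
A'\le Ce^{-\lambda N(t)}B,\qquad B'\le CA-cB\qquad\text{for a.e.\ }t.
\]
The function $A\ge1$ is nondecreasing and $B(0)\le e^{\delta w(x)}$. So the second
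inequality yields $B\le CA$, and the first then gives
$\ln A(T)\le C\int_0^Te^{-\lambda N(t)}dt$. By (\ref{gs}),
$\Reg^v(T)\le C+(\delta-\lambda)N(T)+\ln B(T)$. This proves (\ref{up}).

Finally let $\Xi_\infty=e^{\lambda G(w)}$. As in (\ref{lyap}),
$\tilde\cL\Xi_\infty\le C-2c\,\Xi_\infty$ when $u=0$. Since $\partial_1\Xi_\infty\ge0$, the
same holds for every $u$. Hence $\tilde E^v_x\Xi_\infty(X_t)\le C$ for all $v$ and $t$,
which gives the last assertion.
\end{proof}

The next lemma shows that the selector leaves open an expensive route to infinity
near the second axis. We write $\tilde P^0_y$ for the twisted law under $u\equiv0$.

\begin{lemma}\label{escape}
Let $K\subset\oD$ be compact and $\epsilon>0$. For all large $\tau$ and all $y\in K$,
\[
\tilde P^0_y\big(-\phi(X_\tau)\ge(\delta\eta-\epsilon)\tau\big)\ge e^{-(\eta^2+\epsilon)\tau}.
\]
\end{lemma}

\begin{proof}
Take a unit vector $\nu$ with positive coordinates. Let $P^\nu_y$ be the law of the
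reflected process with constant drift $\eta\nu$, and let $W$ be its driving noise. By the
Lipschitz property of the Skorokhod map, $\sup_{t\le\tau}|X_t-\eta\nu t|=o(\tau)$ in
$P^\nu_y$-probability, uniformly in $y\in K$. Put $m^\nu=-\eta e_1+\delta(e_2-\nu)$. By
(\ref{m}) and the boundedness of $m$, in the same sense,
\begin{align*}
\ln\frac{d\tilde P^0_y}{dP^\nu_y}\Big|_{[0,\tau]}
&=\int_0^\tau(m(X_t)-\eta\nu)\cdot dW_t-\frac12\int_0^\tau|m(X_t)-\eta\nu|^2dt\\
&=-\tfrac12|m^\nu-\eta\nu|^2\,\tau+o(\tau),\\
-\phi(X_\tau)&=\eta\big(\delta-(1-\eta)\nu_1\big)\tau+o(\tau).
\end{align*}
As $\nu\to e_2$, the two coefficients of $\tau$ tend to $-\eta^2$ and $\delta\eta$. Fix $\nu$
so that both are within $\epsilon/2$ of their limits. Integrating the density over the
event where both error terms are at most $\epsilon\tau/4$ proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem \ref{tandem}]
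Take $V=e^{G(w)/2}$. Since $b(u)\cdot\nabla w\le-\frac34(1+n_1)$, we have
$\cL V/V\le-\frac18+\frac1{4|x|}$ on $\{w\ge2\}$. This gives the Lyapunov inequality.

By (\ref{gs}), (\ref{gtan}), Jensen's inequality and the moment bound in Lemma
\ref{upper}, every admissible control satisfies
\begin{equation}\label{effort}
\Reg^v(T)\ge\tfrac12\delta\eta\,\tilde E^v_x\int_0^Tv_t\,dt-C .
\end{equation}
Hence $\beta\ge\beta_0$. With $N$ constant, (\ref{up}) gives
$\rho^{v_N}(x)\le\beta_0+Ce^{-\lambda N}$. So $\beta=\beta_0$, and this is also the
infimum over stationary controls.

Using the moment bound, fix a compact set $K$ containing $x$ such that
$\tilde P^v_x(X_t\in K)\ge\frac12$ for all $v$ and $t$. Let $v$ be stationary. If $v$ is
not a.e.\ zero, Lemma \ref{basic}(iii) and the Markov property bound
$\tilde E^v_x\int_j^{j+1}v(X_t)\,dt$ away from zero, uniformly in $j$. Then
(\ref{effort}) gives $\rho^v(x)>\beta$. If $v=0$ a.e., then $v$ has the same cost as
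$u\equiv0$. In that case (\ref{gs}) and Lemma \ref{escape} give
$\rho^v(x)\ge\beta+\eta(\delta-\eta)>\beta$. This proves (i).

For (ii), the lower bound is contained in (\ref{effort}). The upper bound follows from
(\ref{up}) with $N(t)=2+(c/\delta)(T-t)$.

For the upper bound in (iii), take $\epsilon>0$ and
$N(t)=2+(1+\epsilon)\lambda^{-1}\ln(1+t)$. The integral in (\ref{up}) stays bounded, so
\[
\limsup_{T\to\infty}\frac{\Reg^v(T)}{\ln T}\le(1+\epsilon)\Big(\frac\delta\lambda-1\Big).
\]
The right side tends to $\kappa$ as $\epsilon\downarrow0$ and $\lambda\uparrow\eta$.

It remains to prove the lower bound in (iii). We use a change of measure of the kind
familiar from bandit lower bounds \cite{LR}. Let $v$ be admissible. We may assume that
$\Reg^v(T)=O(\ln T)$, since otherwise the upper limit is infinite. Fix a small
$\epsilon>0$, and for large $T$ put
\[
\tau=\frac{(1-\epsilon)\ln T}{\eta^2+\epsilon}.
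\]
By (\ref{effort}), $\tilde E^v_x\int_0^Tv_s\,ds=O(\ln T)$. The interval $[0,T]$ contains
$\lfloor T/\tau\rfloor$ nonoverlapping intervals of length $\tau$. So there is a
deterministic $t\le T-\tau$ with
\[
\tilde E^v_x\int_t^{t+\tau}v_s\,ds=O\big((\ln T)^2/T\big).
\]
Let $\hat P$ be obtained from $\tilde P=\tilde P^v_x$ by the Girsanov transformation that
removes the drift $-\delta v_se_1$ during $[t,t+\tau]$. The relative entropy of $\tilde P$
with respect to $\hat P$ is
\[
\mathcal H=\tfrac12\delta^2\,\tilde E^v_x\int_t^{t+\tau}v_s^2\,ds=O\big((\ln T)^2/T\big).
\]
The two measures agree up to time $t$. Under $\hat P$ the state then solves the RSDE with
the Lipschitz drift $m$, so its conditional law on $[t,t+\tau]$ is $\tilde P^0_{X_t}$. Let
$\Gamma=\{-\phi(X_{t+\tau})\ge(\delta\eta-\epsilon)\tau\}$. Lemma \ref{escape} and the choice
of $K$ give $\hat P(\Gamma)\ge\frac12T^{\epsilon-1}$. The squared Hellinger distance is at
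most the relative entropy, so
\[
\Big(\hat P(\Gamma)^{1/2}-\tilde P(\Gamma)^{1/2}\Big)^2\le\mathcal H=o(T^{\epsilon-1}).
\]
Hence $\tilde P(\Gamma)\ge\frac14T^{\epsilon-1}$ for large $T$. Since $g\ge0$, formula
(\ref{gs}) yields
\[
\Reg^v(t+\tau)\ge\phi(x)-\ln4
+(1-\epsilon)\Big(\frac{\delta\eta-\epsilon}{\eta^2+\epsilon}-1\Big)\ln T .
\]
Here $t+\tau\le T$, and $t+\tau\to\infty$ as $T\to\infty$. The coefficient of $\ln T$ is
positive for small $\epsilon$ and tends to $\delta/\eta-1=\kappa$ as $\epsilon\downarrow0$.
Therefore $\limsup_{T\to\infty}\Reg^v(T)/\ln T\ge\kappa$.
\end{proof}

\end{document}
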